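\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{condition}{Condition}
\newcommand{\pb}{\mathrm{P}}
\newcommand{\ex}{\mathrm{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\FG}{\hat F_G}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\title{Sharpness of the H\"older Condition for Uncertainty Quantification via Isotonized Posterior in Deconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the model $Z=X+Y$ with nonnegative signal $X\sim F_0$ and nonnegative noise of known density. Gili and Jongbloed showed that an isotonized Dirichlet posterior has a Bayes--Chernoff limit, and yields asymptotically exact intervals for $F_0(x)$ after recalibration, if the resolvent of the noise density is H\"older continuous of order $\gamma>1/2$. We prove that the exponent $1/2$ cannot be improved. For continuous noise densities their limit theorem extends to resolvents with modulus of continuity $o(\sqrt h)$, and it can fail at $\gamma=1/2$. For every concave modulus $\omega$ with $\omega(h)/\sqrt h$ unbounded near zero, we construct a noise density whose resolvent has modulus $O(\omega)$, and a signal with a continuous positive density, for which coverage is lost entirely. Along a set of sample sizes of upper density one, and at almost every point of the estimation window, the coverage of equal-tailed credible intervals tends to zero, at every level and after any fixed inflation. Finally, for each $\gamma<1/2$ we give a noise density with a $\gamma$-H\"older resolvent under which no estimator improves on the local rate $n^{-1/(4-2\gamma)}$ at points where the signal has a continuous positive density. The isotonized posterior attains this rate.
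\end{abstract}

\section{Introduction}

Event times are often recorded late. An infection is registered when symptoms appear, and an insurance loss when the claim is filed. If the law of the delay is known, recovering the law of the event time is a deconvolution problem on the half-line. In such applications one wants an interval as well as an estimate, and one needs to know for which delay distributions the interval can be trusted.

To fix notation, let $Z_i=X_i+Y_i$, $i=1,\dots,n$, where all summands are independent, $X_i$ has unknown distribution function $F_0$ on $[0,\infty)$, and $Y_i$ has known density $k$ on $[0,\infty)$. The observations have law $G_0$ with density $g_0=k*dF_0$. The \emph{resolvent} of $k$ is the solution $p$ of
\begin{equation}\label{eq:volterra}
\int_0^t p(t-y)k(y)\,dy=t,\qquad t\ge0.
\end{equation}
For a probability measure $G$ put
\[
H_G(t)=\int_{[0,t)}p(t-z)\,dG(z),
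\]
so that $H_{G_0}(t)=\int_0^tF_0$. Fix $0<T<\infty$. Let $H_G^\star$ be the greatest convex minorant of $H_G$ on $[0,T]$, and let $\FG$ be its right derivative.

Taking for $G$ the empirical measure $\mathbb G_n$ gives the isotonic inverse estimator of van Es, Jongbloed and van Zuijlen \cite{EJZ}. Gili and Jongbloed \cite{GJ} draw $G$ from the Dirichlet posterior $\mathrm{DP}(\alpha+n\mathbb G_n)$, with $\alpha$ a finite measure, and call the resulting law of $\FG$ the Isotonic Inverse Posterior. They show that its quantile intervals, after a change of level that depends on neither $F_0$ nor $k$, have asymptotically exact coverage.

Both papers assume that $p$ is H\"older continuous of order $\gamma>1/2$. The assumption is used to discard a remainder term, so one might hope that it reflects only the method of proof. We show that it marks a real boundary, in two senses.
\begin{itemize}
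\item[(i)] \textbf{Uncertainty quantification.} For continuous $k$, the limit theorem of \cite{GJ} holds if $p$ has modulus of continuity $o(\sqrt h)$, and it can fail at $\gamma=1/2$. If the modulus may exceed $\sqrt h$ by an unbounded factor, however slowly growing, the coverage can tend to zero along a subsequence, at almost every point of $(0,T)$. No fixed change of level or inflation of the interval repairs this.
\item[(ii)] \textbf{Rate of estimation.} For $\gamma<1/2$, the worst local minimax rate over continuous noise densities with a $\gamma$-H\"older resolvent is $n^{-1/(4-2\gamma)}$, at points where $F_0$ has a continuous positive derivative. Thus no other procedure extends the cube root rate to this class either.
\end{itemize}
The loss of coverage in (i) is our main result. It arises as follows. A fast oscillation in $p$ adds a nearly periodic random term to $H_G$, and the convex minorant touches $H_G$ near the minima of this term. A small ripple in $g_0$ with the same period makes the variance of the term slightly larger on a fixed lattice. If the oscillation has many harmonics, the minima fall near that lattice with high probability. Posterior draws then follow a deterministic staircase, and their spread is much smaller than their distance from $F_0$.

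To realize this, $p$ and $k$ must both oscillate in a prescribed way while satisfying \eqref{eq:volterra}. Lemma \ref{lem:osc} shows that the two oscillations can be chosen separately.

\subsubsection*{Motivation and connections with the literature}

The Bayes--Chernoff distribution and the recalibration based on it are due to Chakraborty and Ghosal \cite{CG}, who worked in monotone regression. The results closest to ours are the limit theorems of \cite{EJZ,GJ}. Anevski \cite{An} treats the estimator under dependence and other local behaviour of $F_0$, for decreasing and piecewise smooth noise densities. We know of no earlier counterexample or lower bound showing that the H\"older condition is needed. Undercoverage of nonparametric credible sets has been studied since Cox \cite{Cox}. In our example the prior is asymptotically irrelevant, and the bias is created by the projection.

Two-point lower bounds in deconvolution are classical \cite{Fan}. The effect of zeros of the characteristic function of the noise is studied in \cite{HM,BG,GK}. There the zeros lie on arithmetic progressions, and in \cite{BG,GK} they slow down estimation only when the signal has heavy tails. Our lower bound uses a lacunary sequence of zeros of the Laplace transform, and perturbs $F_0$ only in an arbitrarily small neighbourhood of the point of interest.

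Several tools are borrowed. The positive results adapt the localization arguments of \cite{KP,EJZ,GJ}. That Gaussian extremes occur near points of maximal variance is a standard principle \cite{Pit}. The use of random signs to obtain a lower bound at a single fixed distribution follows \cite[Chapter 3]{GKKW}.

\section{Main results}

We write $\Pi(\cdot\mid Z_1,\dots,Z_n)$ for the posterior and $\pb$ for the joint law of the data and the posterior draw. H\"older conditions and moduli of continuity of $p$ always refer to bounded subintervals of $[0,\infty)$. We use two conditions.

\begin{condition}\label{c:noise}
The density $k$ is continuous on $[0,\infty)$, $k(0)>0$, and \eqref{eq:volterra} has a solution $p$ that is continuous on $[0,\infty)$. Then $p(0)=1/k(0)$.
\end{condition}

\begin{condition}\label{c:signal}
The point $x$ lies in $(0,T)$, and $F_0$ has a continuous positive derivative $f_0$ near $x$.
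\end{condition}

For comparison we recall the theorem whose range is in question.

\begin{theorem}[Theorem 2 in \cite{GJ}]\label{thm:GJ}
Assume Conditions \ref{c:noise} and \ref{c:signal}, let $\alpha$ have a bounded density, and let $p$ be H\"older continuous of order $\gamma>1/2$. Put $c_0=(4f_0(x)g_0(x)/k(0)^2)^{1/3}$. Then, for every $z\in\R$,
\begin{equation}\label{eq:BC}
\Pi\big(n^{1/3}(\FG(x)-F_0(x))\le z\mid Z_1,\dots,Z_n\big)
\xrightarrow{d}
\pb\Big(c_0\argmin_{u\in\R}\{W_1(u)+W_2(u)+u^2\}\le z\,\Big|\,W_1\Big),
\end{equation}
where $W_1,W_2$ are independent two-sided Brownian motions.
\end{theorem}

Let $I_{n,\tau}(x)$ be the interval between the posterior $\tau/2$ and $1-\tau/2$ quantiles of $\FG(x)$. By \eqref{eq:BC} at $z=0$, its limiting coverage depends on $\tau$ alone. The tables in \cite{CG,GJ} prescribe credibility $1-\tau=0.932$ for coverage $0.95$.

All our examples are built from a symmetric form of \eqref{eq:volterra}. Call $(\kappa,w)$ a \emph{pair} if $\kappa$ and $w$ are continuous on $[0,\infty)$ and $(\kappa*w)(t)=t$. If moreover $1/2\le\kappa\le3/2$, put $c^{-1}=\int_0^\infty e^{-t}\kappa(t)\,dt$ and
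\begin{equation}\label{eq:pair}
k(t)=ce^{-t}\kappa(t),\qquad
p(t)=c^{-1}\Big\{e^{-t}w(t)+\int_0^t(2+t-y)e^{-y}w(y)\,dy\Big\}.
\end{equation}
Then $k$ is a probability density. The convolution of $e^{-t}\kappa$ and $e^{-t}w$ is $te^{-t}$, and $te^{-t}+\int_0^t(2+t-y)ye^{-y}dy=t$. Hence $p$ is the resolvent of $k$, and Condition \ref{c:noise} holds. The pair $\kappa=w=1$ gives exponential noise.

Write $\Lap$ for the Laplace transform. A pair is \emph{rational} if $\Lap w(s)=M(s)/s$ and $\Lap\kappa(s)=1/(sM(s))$, where $M$ is a real rational function with $M(\infty)=1$ whose zeros and poles lie in $\re s\le-1$.

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\omega$ be continuous, increasing and concave on $[0,\infty)$, with $\omega(0)=0$ and
\[
\limsup_{h\downarrow0}\omega(h)/\sqrt h=\infty .
\]
Let $f_*$ be a smooth positive density on $[0,\infty)$ and let $\varepsilon>0$. There exist
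\begin{itemize}
\item a density $k$ satisfying Condition \ref{c:noise}, with $\sup_t|e^tk(t)-1|\le\varepsilon$, whose resolvent has modulus of continuity $O(\omega)$,
\item a density $f_0$ that is positive and continuous on $[0,\infty)$ and smooth on $(0,\infty)$, with $\|f_0-f_*\|_\infty\le\varepsilon$,
\item a set $\mathcal N\subset\mathbb N$ of upper density one, and nonrandom functions $b_n$ that are nonzero almost everywhere,
\end{itemize}
such that, for Lebesgue almost every $x\in(0,T)$,
\begin{equation}\label{eq:collapse}
\frac{\FG(x)-F_0(x)}{b_n(x)}\xrightarrow{\pb}1\qquad\text{as }n\to\infty,\ n\in\mathcal N .
\end{equation}
\end{theorem}

For example, if $\omega(h)=\sqrt h\log(1/h)$ near zero, the resolvent is H\"older continuous of every order below $1/2$.

\begin{proof}
Steps 1--3 show that an arbitrarily small change of the model produces the effect on one block of sample sizes. Step 4 iterates this.

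\emph{Step 1: the perturbation.} Fix $j\ge1$ and put $t_j=2^{-j}T$. Let $(\kappa,w)$ be a rational pair with $\|\kappa-1\|_\infty<1/2$, with $k$ and $c$ as in \eqref{eq:pair}. Let $F$ have a smooth positive density $f$ on $[0,\infty)$, and put $g=k*f$. Fix a small $\eta>0$, an integer $N\ge2$, and a smooth function $0\le\chi\le1$ that is supported in $(t_{j+1},t_j)$ and not identically zero. Define
\[
Q_N(u)=\sum_{l=2}^{N+1}\cos(lu),\qquad \varphi(t)=te^{-2t}.
\]
Let $\lambda\to\infty$ along a sequence on which $K:=(\lambda^{1/2}\omega(1/\lambda))^{1/2}\to\infty$, and put
\[
a=K\lambda^{-1/2}=\omega(1/\lambda)/K,\qquad
\mathcal N_j=\{n:K\lambda^3\le n\le(j+1)K\lambda^3\}.
\]
Then $a\to0$, and both $n/\lambda^3$ and $a^2\lambda^4/n$ tend to infinity uniformly over $n\in\mathcal N_j$.

Lemma \ref{lem:osc} provides rational pairs $(\kappa_\lambda,w_\lambda)$ such that, uniformly on $[0,\infty)$,
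\begin{equation}\label{eq:pert}
\begin{aligned}
\kappa_\lambda(t)&=\kappa(t)+\eta te^{-t}\cos(\lambda t)+O(\lambda^{-1/2}),\\
w_\lambda(t)&=w(t)+ate^{-t}Q_N(\lambda t)+\rho_\lambda(t),\qquad
\rho_\lambda=O(\lambda^{-1/2}),\quad\rho_\lambda'=O(\lambda^{1/2}).
\end{aligned}
\end{equation}
Let $k_\lambda,p_\lambda,c_\lambda$ be given by \eqref{eq:pair}, and perturb the signal to
\[
F_\lambda(y)=F(y)+\eta\lambda^{-1}\chi(y)\sin(\lambda y),\qquad
f_\lambda(y)=f(y)+\eta\chi(y)\cos(\lambda y)+O(1/\lambda).
\]
The changes in $\kappa$ and $f$ are at most $\eta+o(1)$ in supremum norm. So for small $\eta$ and large $\lambda$ we again have a valid model with a positive signal density. Also $w_\lambda-w=O(a)$ and $(w_\lambda-w)'=O(a\lambda)$. Concavity and monotonicity give $\min(1,\lambda h)\le\omega(h)/\omega(1/\lambda)$, so
\begin{equation}\label{eq:mod}
[w_\lambda-w]_\omega=O(1/K)\to0,\qquad\text{where }[v]_\omega:=\sup_{t\ne t'}\frac{|v(t)-v(t')|}{\omega(|t-t'|)} .
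\end{equation}
By \eqref{eq:pair} and \eqref{eq:pert}, on $[0,T]$ we have
\[
p_\lambda(t)=r_\lambda(t)+(a/c_\lambda)\varphi(t)Q_N(\lambda t),
\]
where $r_\lambda$ is uniformly bounded and has Lipschitz constant $O(\lambda^{1/2})$. This is the form required in Lemma \ref{lem:lock}.

\emph{Step 2: the periodic term.} We have $k_\lambda(t)=k(t)+c\eta\varphi(t)\cos(\lambda t)+o(1)$ uniformly, and
\[
2\cos(\lambda(z-y))\cos(\lambda y)=\cos(\lambda z)+\cos(\lambda(z-2y)).
\]
By the Riemann--Lebesgue lemma, the density $g_\lambda=k_\lambda*f_\lambda$ of the observations therefore satisfies
\[
g_\lambda(z)=g(z)+\tfrac12c\eta^2(\varphi*\chi)(z)\cos(\lambda z)+o(1),
\]
pointwise and boundedly on $[0,T]$. Fix $x\in(t_j,T)$. For every continuous $2\pi$-periodic $\psi$ it follows that
\begin{equation}\label{eq:avg}
\int_0^x\varphi(x-z)^2\psi(\lambda z)g_\lambda(z)\,dz\to\frac1{2\pi}\int_0^{2\pi}\psi(\theta)(v_0+v_1\cos\theta)\,d\theta,
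\end{equation}
where $v_0=(\varphi^2*g)(x)$ and $v_1=\frac12c\eta^2(\varphi^2*\varphi*\chi)(x)>0$. These constants do not depend on $N$. Since the limit is nonnegative for all $\psi\ge0$, we have $v_1\le v_0$.

The analogue of \eqref{eq:avg} with $\varphi$ in place of $\varphi^2$ shows that $\int_0^x\varphi(x-z)Q_N(u-\lambda z)g_\lambda(z)\,dz\to0$, because $Q_N$ has no frequency $0$ or $\pm1$. The central limit theorem now applies to the finitely many coefficients of the trigonometric polynomial $\mathbb X_n$ in Lemma \ref{lem:lock}. Its limit is the centred Gaussian polynomial $\mathbb X$ with
\begin{equation}\label{eq:cov}
\ex\,\mathbb X(u)\mathbb X(u')=\frac1\pi\int_0^{2\pi}Q_N(u-\theta)Q_N(u'-\theta)(v_0+v_1\cos\theta)\,d\theta .
\end{equation}
By Lemma \ref{lem:peak}, $\mathbb X$ has a unique minimizer $U_N(x)$ modulo $2\pi$, and $\dist(U_N(x),2\pi\Z)\to0$ in probability as $N\to\infty$.

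\emph{Step 3: the staircase.} The lattice $(2\pi/\lambda)\Z$ divides the line into cells. Let $m_\lambda(x)$ be the midpoint of the cell containing $x$. For $x\in(t_j,T)$, let $\mathcal E_j(x)$ be the event that both one-sided derivatives of $H_G^\star$ at $x$ differ from
\[
F(x)+f(x)(m_\lambda(x)-x)
\]
by less than $2^{-j}/\lambda$. Note that $F_\lambda=F$ near $x$.

Choose $\delta>0$ with $\delta(1+T+\max_{[0,T]}f)<2^{-j-1}$. Suppose that $\dist(\lambda x,2\pi\Z)\ge2\delta$ and that the minimizer of $\mathbb X_n$ is within $\delta$ of $2\pi\Z$. Then the variable $S_n$ of Lemma \ref{lem:lock} lies in $[\delta,2\pi-\delta]$ and satisfies
\[
|S_n-\pi-\lambda(m_\lambda(x)-x)|\le\delta .
\]
That lemma applies along any choice of $n\in\mathcal N_j$. So, in the perturbed model,
\[
\limsup_{\lambda}\ \ind\{\dist(\lambda x,2\pi\Z)\ge2\delta\}\max_{n\in\mathcal N_j}\pb(\mathcal E_j(x)^c)
\le\pb\big(\dist(U_N(x),2\pi\Z)\ge\delta\big).
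\]
By dominated convergence we can fix $N$ so that the right side has integral less than $2^{-j-1}$ over $(t_j,T)$. The set of $x$ removed by the indicator has measure at most $\delta T$ for large $\lambda$. The reverse Fatou lemma then gives, for all large $\lambda$ in our sequence,
\begin{equation}\label{eq:stage}
\int_{t_j}^T\max_{n\in\mathcal N_j}\pb(\mathcal E_j(x)^c)\,dx<2^{-j}.
\end{equation}

\emph{Step 4: iteration.} Keep $\lambda$, the finite set $\mathcal N_j$ and the thresholds defining $\mathcal E_j(x)$ fixed. We claim that \eqref{eq:stage} survives all sufficiently small uniform changes of the pair, and of the signal density on $[0,T]$.

Indeed, along a sequence of changes tending to zero, the joint law of $(Z_1,\dots,Z_n,G)$ converges in total variation, and $H_G$ converges uniformly on $[0,T]$ for every $G$. Taking the convex minorant is a contraction in supremum norm. The right derivative of a convex function at $x$ is upper semicontinuous in that norm, and the left derivative is lower semicontinuous. So $\mathcal E_j(x)$ is an open condition on $H_G$, and the claim follows from Fatou's lemma.

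Start from $\kappa=w=1$ and $f=f_*$, and apply Steps 1--3 for $j=1,2,\dots$. At stage $j$ choose first $\eta$, then $N$, and then $\lambda=\lambda_j$. By \eqref{eq:pert} and \eqref{eq:mod} we can arrange that:
\begin{itemize}
\item the blocks $\mathcal N_j$ are disjoint;
\item the changes of $\kappa,w,f$ in supremum norm, and of $w$ in $[\cdot]_\omega$, have an arbitrarily small sum over $j$;
\item the changes made after stage $j$ are together small enough to preserve \eqref{eq:stage}.
\end{itemize}
The uniform limits form a pair $(\kappa,w)$ with $[w]_\omega<\infty$, and a continuous positive density $f_0$. Since $h=O(\omega(h))$, the functions in \eqref{eq:pair} have the stated properties. The changes of $f$ have disjoint supports that accumulate only at $0$. Hence $f_0$ is smooth on $(0,\infty)$, and on $(t_j,T)$ the function $F_0$ equals the $F$ of stage $j$.

The set $\mathcal N=\bigcup_j\mathcal N_j$ has upper density one. For $n\in\mathcal N_j$ put $b_n(x)=f_0(x)(m_{\lambda_j}(x)-x)$. Summing \eqref{eq:stage} over $j$ shows that $\max_{n\in\mathcal N_j}\pb(\mathcal E_j(x)^c)\to0$ for almost every $x$. The set of $x\in(0,T)$ with $\lambda_j|m_{\lambda_j}(x)-x|<j^{-2}$ has measure $O(j^{-2})$, so almost every $x$ lies in only finitely many of these sets. For such $x$ and large $j$, on $\mathcal E_j(x)$, the ratio in \eqref{eq:collapse} is within $j^22^{-j}/f_0(x)$ of $1$.
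\end{proof}

For $L\ge1$, let $I^L_{n,\tau}(x)$ be $I_{n,\tau}(x)$ dilated by the factor $L$ about its midpoint.

\begin{corollary}\label{cor:zero}
In the model of Theorem \ref{thm:main}, for almost every $x\in(0,T)$, all $\tau\in(0,1)$ and all $L\ge1$,
\[
\pb\big(F_0(x)\in I^L_{n,\tau}(x)\big)\to0\qquad\text{as }n\to\infty,\ n\in\mathcal N .
\]
\end{corollary}

\begin{proof}
Take $0<\delta<1/(L+1)$. By \eqref{eq:collapse} and Markov's inequality, the posterior mass of $F_0(x)+b_n(x)[1-\delta,1+\delta]$ tends to one in probability. With probability tending to one this set contains $I_{n,\tau}(x)$, and then $I^L_{n,\tau}(x)$ excludes $F_0(x)$.
\end{proof}

The next theorem describes what remains true without the assumption $\gamma>1/2$.

\begin{theorem}\label{thm:pos}
Assume Conditions \ref{c:noise} and \ref{c:signal}.
\begin{itemize}
\item[(a)] If $p$ is H\"older continuous of order $\gamma\in(0,1/2]$, then $\FG(x)-F_0(x)=O_\pb(n^{-1/(4-2\gamma)})$. The same holds for the isotonic inverse estimator.
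\item[(b)] If $p$ has modulus of continuity $o(\sqrt h)$, then \eqref{eq:BC} holds.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Use the local process $\mathbb Y_n$ of \eqref{eq:local} with $\lambda=n^{1/(4-2\gamma)}$, so that $\lambda^{2-\gamma}=\sqrt n$. By Lemma \ref{lem:max} and \eqref{eq:peel}, its random part is at most $O_\pb(1)(1+|u|^{3/2})$. With \eqref{eq:drift} this gives
\begin{equation}\label{eq:sandwich}
\tfrac12c_1u^2-K_n\le\mathbb Y_n(u)\le2c_2u^2+K_n,\qquad 0\le K_n=O_\pb(1).
\end{equation}
On $[-1,1]$ the convex minorant lies between $-K_n$ and $2c_2+K_n$, so its slope at zero is $O_\pb(1)$. For the estimator, take $E_i=1$ and $\Gamma=0$ in \eqref{eq:rep}.

(b) Take $\lambda=n^{1/3}$ and $m$ conditionally independent posterior draws. By Lemma \ref{lem:max}, the contribution of $p-p(0)$ to the random part of \eqref{eq:local} is $o_\pb(1)$ on compact sets. What remains is
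\[
p(0)n^{1/6}\,\W_n\big(\ind_{[0,x+u/\lambda)}-\ind_{[0,x)}\big).
\]
The exponential weights have second moment $2$ within a draw and cross moment $1$ between draws. The density $g_0$ is continuous and positive at $x$. By the Lindeberg theorem, with tightness from \cite[Theorem 2.11.22]{VW}, the $m$ local processes converge jointly on compact sets to
\[
\sigma\big(W_1(u)+W_2^{(i)}(u)\big)+\tfrac12f_0(x)u^2,\qquad i=1,\dots,m,
\]
where $\sigma^2=g_0(x)/k(0)^2$ and all Brownian motions are independent.

Subtract $zu$ from each process. The minimizers are tight by \eqref{eq:sandwich}, so they converge jointly by the argmin theorem \cite[Theorem 2.7]{KP}. By stationarity of increments, scaling and reflection, their joint limit is that of
\[
\frac1{f_0(x)}\Big(z-c_0\argmin_u\{W_1(u)+W_2^{(i)}(u)+u^2\}\Big),\qquad i=1,\dots,m.
\]
These variables have no atoms. By \eqref{eq:switch}, the probability that all $m$ draws satisfy $n^{1/3}(\FG(x)-F_0(x))\le z$ tends to the probability that all these variables are positive. The two probabilities are the $m$th moments of the two sides of \eqref{eq:BC}. As both sides take values in $[0,1]$, this proves \eqref{eq:BC}.
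\end{proof}

At $\gamma=1/2$, part (a) still gives the cube root rate. The limit law and its calibration, however, can already fail.

\begin{theorem}\label{thm:half}
Let $F_0$ and $x$ satisfy Condition \ref{c:signal}, and let $\varepsilon>0$. There is a density $k$ satisfying Condition \ref{c:noise}, with resolvent H\"older continuous of order $1/2$, for which the conclusion of Theorem \ref{thm:GJ} is false and
\[
\sup_{0<\tau<1}\big|\pb(F_0(x)\in I_{n,\tau}(x))-(1-\tau)\big|\le\varepsilon\qquad\text{for infinitely many }n.
\]
\end{theorem}

In particular the interval of credibility $0.932$, intended to have coverage $0.95$, then has coverage at most $0.932+\varepsilon$ infinitely often.

\begin{proof}
Let $\lambda_j=2^{5^j}$. For a positive integer $A$ put
\[
w(t)=1+A\sum_{j\ge J(A)}\lambda_j^{-1/2}\sin(\lambda_jt).
\]
By Lemma \ref{lem:sine} we can choose $J(A)\ge A$ so that $|w|\le2$ and $w$ belongs to a pair with $|\kappa-1|\le1/(2A)$. Since $\sum_j\lambda_j^{-1/2}\min(1,\lambda_jh)=O(\sqrt h)$, the resolvent \eqref{eq:pair} is H\"older continuous of order $1/2$.

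Let $A\to\infty$, take any $j=j_A\ge J(A)$, and put $\lambda=\lambda_j$ and $n=A\lambda^3$. The terms of $w$ below frequency $\lambda$ have total Lipschitz constant $O(A\lambda^{1/10})=O(\lambda^{1/2})$. The terms above it sum to $O(A\lambda^{-5/2})=o(\lambda^{-2})$. So $p$ has the form in Lemma \ref{lem:lock}, with $\varphi(t)=e^{-t}$, $Q=\sin$ and $a=A\lambda^{-1/2}/c$. Both $n/\lambda^3$ and $a^2\lambda^4/n$ are of order $A$.

In the notation of Appendix \ref{app:A},
\[
\mathbb X_n(\lambda x+u)=\xi_n\sin u+\xi_n'\cos u,\qquad
\xi_n=\W_n[\varphi_x\cos\lambda(x-\cdot)],\quad \xi_n'=\W_n[\varphi_x\sin\lambda(x-\cdot)].
\]
The density of the observations converges uniformly to the density $g_*$ obtained with exponential noise. By the Riemann--Lebesgue lemma and the central limit theorem, $(\xi_n,\xi_n')$ converges to two independent $N(0,v)$ variables, where $v=\int\varphi_x^2g_*>0$. The same is true of the coefficients of $\mathbb X_n$, which differ by a rotation. Thus $S_n$ is asymptotically uniform, and Lemma \ref{lem:lock} gives
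\begin{equation}\label{eq:unif}
A^{-1/3}n^{1/3}(\FG(x)-F_0(x))=f_0(x)(S_n-\pi)+o_\pb(1)\xrightarrow{d}\mathrm{Unif}(-\pi f_0(x),\pi f_0(x)).
\end{equation}
Under \eqref{eq:BC}, the unconditional limit of $n^{1/3}(\FG(x)-F_0(x))$ would be a fixed law scaled by $c_0$, and $c_0$ is bounded in $A$. Since $j_A$ was arbitrary, \eqref{eq:unif} rules this out for every sufficiently large $A$.

Next, $0<S_n<\pi$ exactly when $\xi_n<0$, outside an event of vanishing probability. So the posterior probabilities of $\{\FG(x)\le F_0(x)\}$ and of $\{\FG(x)<F_0(x)\}$ both equal $\pb(\xi_n<0\mid Z_1,\dots,Z_n)+o_\pb(1)$.

Write each weight as $E_i=1+(E_i-1)$, and correspondingly $\xi_n=\xi_{n,1}+\xi_{n,2}$. The first term depends only on the data and converges to $N(0,v/2)$. By the conditional Lindeberg theorem, the second converges to $N(0,v/2)$ given the data, in probability. Both posterior probabilities therefore equal $\Phi(-\xi_{n,1}/\sqrt{v/2})+o_\pb(1)$, with $\Phi$ the standard normal distribution function, and this is asymptotically uniform on $(0,1)$.

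Hence the coverage tends to $1-\tau$ for each $\tau$, and uniformly in $\tau$ by monotonicity. As $j_A$ was arbitrary, any sufficiently large $A$ has the stated property for all $n=A\lambda_j^3$ with $j\ge J(A)$.
\end{proof}

We finally show that the rate in Theorem \ref{thm:pos}(a) cannot be improved by any method. Given $F_0$ and $x$ as in Condition \ref{c:signal}, take any $\delta\in(0,x)$ and $\eta>0$ such that $f_0$ is continuous and exceeds $\eta$ on $[x-\delta,x+\delta]$. Put
\[
\mathcal F=\{F_0+\Delta:\ \Delta\in C^1(\R),\ \operatorname{supp}\Delta\subset[x-\delta,x+\delta],\ \|\Delta'\|_\infty\le\eta\}.
\]
Every $F\in\mathcal F$ is a distribution function satisfying Condition \ref{c:signal}. The constants in the proof of Theorem \ref{thm:pos}(a) are uniform over $\mathcal F$.

\begin{theorem}\label{thm:minimax}
Let $0<\gamma<1/2$ and $r_n=n^{-1/(4-2\gamma)}$. There is a density $k$ satisfying Condition \ref{c:noise}, with resolvent H\"older continuous of order $\gamma$, such that for every $\mathcal F$ as above and every positive sequence $\varepsilon_n\to0$,
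\[
\liminf_{n\to\infty}\ \inf_{\hat\theta_n}\ \sup_{F\in\mathcal F}\pb_F\big(|\hat\theta_n-F(x)|\ge\varepsilon_nr_n\big)\ge\tfrac12 ,
\]
where the infimum is over all estimators. Moreover, for each sequence of estimators there is a single $F\in\mathcal F$ with $\limsup_n\pb_F(|\hat\theta_n-F(x)|\ge\varepsilon_nr_n)\ge\frac12$.
\end{theorem}

\begin{proof}
Take the Weierstrass function
\[
w(t)=1+\sum_{j\ge J}2^{-j\gamma}\sin(2^jt).
\]
It is H\"older continuous of order $\gamma$, because $\sum_j2^{-j\gamma}\min(1,2^jh)=O(h^\gamma)$. For large $J$, Lemma \ref{lem:sine} and \eqref{eq:pair} give a density $k\ge ce^{-t}/2$ with a $\gamma$-H\"older resolvent and
\[
\Lap k(s)=\frac{c}{(s+1)M(s+1)},\qquad\re s>-1 .
\]
All terms in \eqref{eq:M} have positive real part. Keeping only one of them shows that, for $\lambda=2^j$ with $j\ge J$ and for either sign,
\begin{equation}\label{eq:notch}
|M(\tfrac12+iy)|\ge\frac{\lambda^{1-\gamma}}{1+4(y\mp\lambda)^2},\qquad y\in\R .
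\end{equation}

Let $\chi$ be smooth and supported in $[-\delta/2,\delta/2]$, with $\chi(0)=1$. Put
\[
\Delta_\lambda(t)=e^{-(t-x)/2}\chi(t-x)\cos(\lambda(t-x)).
\]
Then $\Delta_\lambda(x)=1$ and $\|\Delta_\lambda'\|_\infty=O(\lambda)$. Also $|\Lap\Delta_\lambda(-\frac12+iy)|\le\frac12e^{x/2}\sum_\pm|\hat\chi(y\mp\lambda)|$, where the Fourier transform $\hat\chi$ decreases rapidly. On the line $\re s=-1/2$ we have $|s|=|s+1|$. Plancherel's theorem and \eqref{eq:notch} therefore give
\[
\int e^z(k*\Delta_\lambda')(z)^2\,dz=\frac{c^2}{2\pi}\int\frac{|\Lap\Delta_\lambda(-\frac12+iy)|^2}{|M(\frac12+iy)|^2}\,dy=O(\lambda^{2\gamma-2}).
\]
The function $k*\Delta'_\lambda$ vanishes below $x-\delta/2$. Above that point $(k*dF)(z)\ge\frac12ce^{-z}F(x-\delta/2)$, and $F(x-\delta/2)$ is bounded away from zero on $\mathcal F$. So if two members of $\mathcal F$ differ by $2b\Delta_\lambda$, the $\chi^2$-divergence between the laws of one observation is at most $Cb^2\lambda^{2\gamma-2}$. The total variation distance between the laws of the samples is then at most $(Cnb^2\lambda^{2\gamma-2})^{1/2}$.

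Choose $\lambda=\lambda(n)$ to be a power of $2$ within a factor $2$ of $1/r_n$, and put $\Delta^{(n)}=\varepsilon_nr_n\Delta_{\lambda(n)}$. With $b=\varepsilon_nr_n$ the last bound is $O(\varepsilon_n)$, and $\|(\Delta^{(n)})'\|_\infty=O(\varepsilon_n)$. An estimate cannot be at distance less than $\varepsilon_nr_n$ from each of two numbers that are $2\varepsilon_nr_n$ apart. Hence, for any two members of $\mathcal F$ differing by $2\Delta^{(n)}$, the two error probabilities sum to at least $1-O(\varepsilon_n)$. The choice $F_0\pm\Delta^{(n)}$ proves the first claim.

For the second, take a subsequence $(n_l)$ with $\sum_l\|(\Delta^{(n_l)})'\|_\infty\le\eta$. Let $F=F_0+\sum_l\varsigma_l\Delta^{(n_l)}$, with independent uniform signs $\varsigma_l$. Then $F\in\mathcal F$. Conditioning on all signs except $\varsigma_l$ shows that the error probability at sample size $n_l$, averaged over the signs, is at least $1/2-o(1)$. By the reverse Fatou lemma, some choice of signs has upper limit at least $1/2$.
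\end{proof}

Theorem \ref{thm:minimax} is a limitation of the model, whereas Corollary \ref{cor:zero} is a limitation of the procedure. To see this, let $p$ be $\gamma$-H\"older with $\gamma\le1/2$, and put $h=n^{-1/(4-2\gamma)}$. By convexity, $F_0(x)$ lies between the left and right difference quotients of $H_{G_0}$ at $x$ with step $h$. Their empirical versions are unbiased and have standard deviation at most $Ch^{\gamma-1}n^{-1/2}=Ch$, where $C$ depends only on $k$ and $T$. Chebyshev's inequality then gives a valid confidence interval, whose length is $O_\pb(h)$ under Condition \ref{c:signal}.

\section{Conclusion}

The modulus $\sqrt h$ of the resolvent is the boundary for the Bayes--Chernoff calibration of the Isotonic Inverse Posterior. The limit theorem holds for smoother resolvents and can fail at the boundary. For rougher resolvents the coverage can tend to zero along a subsequence, and for each H\"older order $\gamma<1/2$ the cube root rate can be out of reach of every estimator.

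The examples are constructed for this purpose and do not affect the Lipschitz noise densities simulated in \cite{GJ}. In Theorem \ref{thm:main} the signal is built together with the noise. We do not know whether, for a H\"older resolvent, the coverage can tend to zero along the full sequence of sample sizes.

\appendix
\section{Complementary results}\label{app:A}

\textit{Representation of the posterior.} Let $E_1,E_2,\dots$ be standard exponential, $\Gamma\sim\mathrm{Gamma}(|\alpha|,1)$ and $G'\sim\mathrm{DP}(\alpha)$, independent of each other and of the data. A posterior draw can be written as
\begin{equation}\label{eq:rep}
G=\frac{\Gamma G'+\sum_{i=1}^nE_i\delta_{Z_i}}{\Gamma+\sum_{i=1}^nE_i}.
\end{equation}
For bounded $\psi$ put $\W_n\psi=n^{-1/2}\sum_iE_i(\psi(Z_i)-G_0\psi)$. This has mean zero and variance $2\operatorname{Var}\psi(Z_1)$. With $\vartheta_n=n/(\Gamma+\sum_iE_i)$, which tends to $1$, we have uniformly in $\psi$
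\[
(G-G_0)\psi=\vartheta_nn^{-1/2}\W_n\psi+O_\pb(1/n)\|\psi\|_\infty .
\]

\textit{Localization.} For a function $r$ on $[0,T]$ write $r_t(z)=r(t-z)\ind\{z<t\}$. For $-\lambda x\le u\le\lambda(T-x)$ define
\begin{equation}\label{eq:local}
\begin{aligned}
\mathbb Y_n(u)&=\lambda^2\{H_G(x+u/\lambda)-H_G(x)-F_0(x)u/\lambda\}\\
&=D_\lambda(u)+\vartheta_n\lambda^2n^{-1/2}\,\W_n(p_{x+u/\lambda}-p_x)+O_\pb(\lambda^2/n)\sup_{[0,T]}|p|,
\end{aligned}
\end{equation}
where $D_\lambda(u)=\lambda^2\int_x^{x+u/\lambda}(F_0(y)-F_0(x))\,dy$. Condition \ref{c:signal} and the monotonicity of $F_0$ give
\begin{equation}\label{eq:drift}
c_1u^2\le D_\lambda(u)\le c_2u^2,\qquad D_\lambda(u)\to\tfrac12f_0(x)u^2\ \text{ locally uniformly as }\lambda\to\infty .
\end{equation}
Here $c_1,c_2>0$ depend only on $T$ and on $F_0$ near $x$.

The one-sided derivatives at $0$ of the convex minorant $\mathbb Y_n^\star$ are $\lambda((H_G^\star)'_\pm(x)-F_0(x))$. The paths of $\mathbb Y_n$ are lower semicontinuous, so minima are attained. The usual switch relation reads
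\begin{equation}\label{eq:switch}
\begin{aligned}
\text{all minimizers of }\mathbb Y_n(u)-zu\text{ are positive}&\ \Longrightarrow\ (\mathbb Y_n^\star)'_\pm(0)<z,\\
\text{all minimizers of }\mathbb Y_n(u)-zu\text{ are negative}&\ \Longrightarrow\ (\mathbb Y_n^\star)'_\pm(0)>z .
\end{aligned}
\end{equation}
Finally, summing over dyadic $R$ shows that, for any process $e$,
\begin{equation}\label{eq:peel}
\ex\sup_{|u|\le R}|e(u)|\le\mu R\ \text{ for all }R\ge1\quad\Longrightarrow\quad\ex\sup_u\frac{|e(u)|}{1+|u|^{3/2}}\le C\mu .
\end{equation}

\begin{lemma}\label{lem:max}
Let $k\le B$ on $[0,T]$, let $|\psi|\le1$ and let $0<\gamma\le1$. Suppose that $|r(t)-r(t')|\le L|t-t'|^\gamma$ whenever $|t-t'|\le2\delta$. Then
\[
\ex\sup_{t\in[0,T],\,|t-x|\le\delta}\big|\W_n[(r_t-r_x)\psi]\big|\le C_\gamma\big(|r(0)|\sqrt{B\delta}+L\delta^\gamma\big).
\]
\end{lemma}

\begin{proof}
If $\nu_n$ is the empirical process of the pairs $(E_i,Z_i)$, then $\W_n\phi=\nu_n(E\phi(Z))-\nu_n(E)\,G_0\phi$. By \cite[Theorem 2.14.1]{VW}, the expected supremum of $|\nu_n|$ over a class is at most a constant times the product of its uniform entropy integral and the $L_2$-norm of its envelope.

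Split $r=r(0)+(r-r(0))$. The first part gives a VC class of bounded index with envelope $E|r(0)|\ind\{|Z-x|\le\delta,\,Z\le T\}$, and $g_0\le B$ on $[0,T]$. The second part, extended by zero to negative arguments, satisfies the same H\"older bound as $r$. It gives a class with envelope $EL\delta^\gamma$ and uniform covering numbers $O(\epsilon^{-1/\gamma})$ relative to this envelope. The term $\nu_n(E)G_0\phi$ is bounded using the same envelopes.
\end{proof}

\begin{lemma}\label{lem:lock}
Consider a sequence of models satisfying Conditions \ref{c:noise} and \ref{c:signal}, in which the densities $k$ are uniformly bounded on $[0,T]$ and the functions $F_0$ coincide on a fixed neighbourhood of $x$. Let the sample sizes $n$ and the positive numbers $\lambda\to\infty$ and $a=O(1)$ satisfy
\[
n/\lambda^3\to\infty,\qquad a^2\lambda^4/n\to\infty .
\]
Suppose that, uniformly on $[0,T]$,
\[
p(t)=r(t)+a\varphi(t)Q(\lambda t)+o(\lambda^{-2}).
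\]
Here $\varphi$ is a fixed Lipschitz function, $Q$ is a fixed real trigonometric polynomial, $r(0)=O(1)$, and $r$ has Lipschitz constant $O(\lambda^{1/2})$. Suppose also that
\[
\mathbb X_n(u):=\W_n\big[\varphi_x(\cdot)\,Q(u-\lambda\,\cdot)\big]
\]
converges in distribution to a trigonometric polynomial that almost surely has a unique minimizer modulo $2\pi$. Let $S_n\in[0,2\pi)$ minimize $u\mapsto\mathbb X_n(\lambda x+u)$. Then for every $\delta>0$ and either sign,
\[
\pb\Big(\delta\le S_n\le2\pi-\delta,\ \big|\lambda\big((H_G^\star)'_\pm(x)-F_0(x)\big)-f_0(x)(S_n-\pi)\big|>\delta\Big)\to0 .
\]
\end{lemma}

\begin{proof}
Insert the expansion of $p$ in \eqref{eq:local}, and replace $\varphi_{x+u/\lambda}$ by $\varphi_x$ in the oscillating part. This gives
\[
\mathbb Y_n(u)=D_\lambda(u)+A_n\{\mathbb X_n(\lambda x+u)-\mathbb X_n(\lambda x)\}+e_n(u),\qquad
A_n=\vartheta_na\lambda^2n^{-1/2}\xrightarrow{\pb}\infty .
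\]
Up to a term that is uniformly $o_\pb(1)$, the remainder $e_n(u)$ equals $\vartheta_n$ times
\[
\lambda^2n^{-1/2}\Big(\W_n(r_t-r_x)+a\W_n\big[(\varphi_t-\varphi_x)Q(\lambda t-\lambda\,\cdot)\big]\Big),\qquad t=x+u/\lambda .
\]
The function $Q(\lambda t-\lambda z)$ is a sum of a fixed number of products of a bounded function of $t$ and a bounded function of $z$. Lemma \ref{lem:max} with $\gamma=1$ therefore bounds the expected supremum of the last display over $|u|\le R$ by $C(\lambda^3/n)^{1/2}R$, for $R\ge1$. By \eqref{eq:peel}, $\sup_u|e_n(u)|/(1+|u|^{3/2})\to0$ in probability.

Let $\Lambda_n=S_n+2\pi\Z$. After adding a constant to $\mathbb Y_n$, its periodic term becomes $A_n\{\mathbb X_n(\lambda x+u)-\min\mathbb X_n\}$. This is nonnegative and vanishes on $\Lambda_n$. Because the limit of $\mathbb X_n$ has a unique minimizer, the infimum of this term over $\{u:\dist(u,\Lambda_n)\ge\epsilon\}$ tends to infinity in probability for each $\epsilon>0$.

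Let $|y|\le2\pi$, and let $\hat u$ be any minimizer of $\mathbb Y_n(u)-f_0(x)yu$. Compare its value with the value at the point of $\Lambda_n$ nearest to $y$. By \eqref{eq:drift}, $\hat u$ lies in a fixed compact interval with probability tending to one. The same comparison then gives, uniformly in $y$,
\[
\dist(\hat u,\Lambda_n)=o_\pb(1),\qquad(\hat u-y)^2\le\dist(y,\Lambda_n)^2+o_\pb(1).
\]
Fix $0<\epsilon<\pi$. For $y=S_n-\pi+\epsilon$ these relations force $\hat u=S_n+o_\pb(1)$. For $y=S_n-\pi-\epsilon$ they force $\hat u=S_n-2\pi+o_\pb(1)$. On $\{\delta\le S_n\le2\pi-\delta\}$ the former is positive and the latter negative, except with vanishing probability. By \eqref{eq:switch}, both one-sided derivatives of $\mathbb Y_n^\star$ at $0$ are then within $f_0(x)\epsilon$ of $f_0(x)(S_n-\pi)$.
\end{proof}

\begin{lemma}\label{lem:peak}
Fix $0<v_1\le v_0$. For $N\ge2$, the centred Gaussian polynomial $\mathbb X$ with covariance \eqref{eq:cov} almost surely has a unique minimizer $U_N$ modulo $2\pi$. As $N\to\infty$, $\dist(U_N,2\pi\Z)\to0$ in probability.
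\end{lemma}

\begin{proof}
The weight $v_0+v_1\cos\theta$ is positive almost everywhere, and $Q_N$ has minimal period $2\pi$. So $\mathbb X(u)-\mathbb X(u')$ has positive variance for distinct points of the circle. A continuous Gaussian process with this property almost surely has at most one minimizer \cite[Lemma 2.6]{KP}.

Put $\xi=\mathbb X/\sqrt N$. The function $Q_N$ is even, $\int_0^{2\pi}Q_N^2=\pi N$, and $\int_0^{2\pi}Q_N^2(\theta)\cos\theta\,d\theta=\pi(N-1)$. Hence
\[
\operatorname{Var}\xi(u)=v_0+v_1(1-1/N)\cos u .
\]
Also $|Q_N(\theta)|\le\pi/|\theta|$ on $[-\pi,\pi]$. If $u$ and $u'$ are at distance $d$ on the circle, every $\theta$ is at distance at least $d/2$ from one of them. The Cauchy--Schwarz inequality then gives $|\operatorname{Cov}(\xi(u),\xi(u'))|\le C(Nd)^{-1/2}$.

Consider the points $u_i=i(\log N)/N$, $1\le i\le N/\log^2N$. Uniformly in $i\ne i'$ we have $\ex(\xi(u_i)-\xi(u_{i'}))^2\to2(v_0+v_1)$. The Sudakov--Fernique comparison with independent normal variables, followed by Gaussian concentration \cite[Chapter 2]{AT}, yields
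\[
\min\xi\le-(1-o_\pb(1))\sqrt{2(v_0+v_1)\log N}.
\]

Now fix $0<\epsilon<\pi/2$. Take a grid on the circle that contains $\pm\epsilon$, has $O(N\log N)$ points, and has mesh at most $1/(N\log N)$. By a union bound, the maximum of $|\xi|$ over the grid is $O_\pb(\sqrt{\log N})$. Over the grid points at distance at least $\epsilon$ from $0$ it is at most
\[
(1+o_\pb(1))\sqrt{2(v_0+v_1\cos\epsilon)\log N}.
\]
Bernstein's inequality $\|\xi'\|_\infty\le(N+1)\|\xi\|_\infty$ shows first that $\|\xi\|_\infty=O_\pb(\sqrt{\log N})$, and then that the discretization error is $o_\pb(1)$. Since $\cos\epsilon<1$, the minimum is attained within $\epsilon$ of $0$ with probability tending to one.
\end{proof}

\section{Oscillating solutions of the integral equation}

The first lemma adds an oscillation of size $\eta$ to $\kappa$ and an oscillation of size $a$ to $w$. Each changes the other member of the pair by only $O(\lambda^{-1/2})$.

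\begin{lemma}\label{lem:osc}
Let $(\kappa,w)$ be a rational pair and let $N\ge2$. For $a,\eta\in(0,1]$ and all large $\lambda$ there is a rational pair $(\kappa_\lambda,w_\lambda)$ satisfying \eqref{eq:pert}. The error terms are uniform in $t\ge0$, $a$ and $\eta$.
\end{lemma}

\begin{proof}
For $1\le|l|\le N+1$ put $s_l=-1+il\lambda$. Let $a_l=\eta$ if $|l|=1$ and $a_l=a$ otherwise. Let $b_l$ be the square root of $il\lambda a_l/2$ with positive real part. Then $\arg b_l=\pm\pi/4$, $b_{-l}=\overline{b_l}$ and $|b_l|=O(\lambda^{1/2})$. Define
\[
M_\lambda(s)=M(s)\prod_{2\le|l|\le N+1}\Big(1+\frac{b_l}{s-s_l}\Big)^{2}\ \prod_{|l|=1}\Big(1+\frac{b_l}{s-s_l}\Big)^{-2}.
\]
This rational function is real and equals $1$ at infinity. Its new zeros and poles, $s_l$ and $s_l-b_l$, lie in $\re s\le-1$. So it defines a rational pair $(\kappa_\lambda,w_\lambda)$.

The value $w_\lambda(t)$ is the sum of the residues of $e^{st}M_\lambda(s)/s$. The $l$th new factor is $1+O(\lambda^{-1/2})$ wherever $|s-s_l|\ge\lambda/2$. We treat the poles in three groups. All contours below lie in $\re s<0$, where $|e^{st}|\le1$, and differentiation in $t$ multiplies the integrand by $s=O(\lambda)$.

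\emph{The pole at $0$ and the poles of $M$.} The new factors are $1+O(\lambda^{-1/2})$ at $0$ and on a fixed contour around the poles of $M$. These residues therefore sum to $w(t)$, up to an error that is $O(\lambda^{-1/2})$ together with its derivative.

\emph{The poles $s_l$ with $|l|\ge2$.} On the circle $|s-s_l|=1/2$,
\[
\frac{M_\lambda(s)}s=\frac{1+O(\lambda^{-1/2})}{il\lambda}\Big(1+\frac{b_l}{s-s_l}\Big)^2=\frac{a}{2(s-s_l)^2}+O(\lambda^{-1/2}).
\]
The residue is $\frac12ate^{s_lt}$, up to an error $O(\lambda^{-1/2})$ with derivative $O(\lambda^{1/2})$. The main terms sum to $ate^{-t}Q_N(\lambda t)$.

\emph{The poles $s_l-b_l$ with $|l|=1$.} On the circle of radius $|b_l|/2$ around such a pole, the $l$th factor has modulus at most $9$, so $M_\lambda(s)/s=O(1/\lambda)$. The circle has length $O(\lambda^{1/2})$. Hence the residue is $O(\lambda^{-1/2})$ and its derivative is $O(\lambda^{1/2})$.

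This proves the expansion of $w_\lambda$. Replacing $M_\lambda$ by $1/M_\lambda$ exchanges the roles of $|l|=1$ and $|l|\ge2$, and the same three estimates give the expansion of $\kappa_\lambda$.
\end{proof}

\begin{lemma}\label{lem:sine}
Let $w(t)=1+\sum_ja_j\sin(\lambda_jt)$, where $a_j,\lambda_j>0$ and $\sum_j\sqrt{a_j}<\infty$. For $\re s>0$ put
\begin{equation}\label{eq:M}
M(s)=s\Lap w(s)=1+\sum_j\frac{a_j\lambda_j}2\Big(\frac1{s-i\lambda_j}+\frac1{s+i\lambda_j}\Big).
\end{equation}
There is a pair $(\kappa,w)$ with $\Lap\kappa(s)=1/(sM(s))$ and $\|\kappa-1\|_\infty\le C\sum_j\sqrt{a_j}$, where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Since $\re M\ge1$, the function $R(s)=(1/M(s)-1)/s$ is holomorphic in $\re s>0$, and $|1/M-1|\le\min(1,|M-1|)$. Bounding a minimum by a geometric mean gives, for every $\sigma>0$,
\[
|R(\sigma+iy)|\le\min\Big(\frac1{|y|},\sum_j\frac{a_j\lambda_j}{|y^2-\lambda_j^2|}\Big)
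\le\sum_j\Big(\frac{a_j\lambda_j}{|y|\,|y^2-\lambda_j^2|}\Big)^{1/2}.
\]
The integral of the $j$th term over $y\in\R$ is $\sqrt{a_j}$ times the finite constant $\int|y|^{-1/2}|y^2-1|^{-1/2}dy$. Hence
\[
\rho(t)=\frac1{2\pi}\int_\R e^{(\sigma+iy)t}R(\sigma+iy)\,dy
\]
is real and continuous, with $|\rho(t)|\le Ce^{\sigma t}\sum_j\sqrt{a_j}$. By Cauchy's theorem it does not depend on $\sigma$. Letting $\sigma\to\infty$ shows that $\rho(t)=0$ for $t<0$. Letting $\sigma\downarrow0$ gives $|\rho|\le C\sum_j\sqrt{a_j}$. By Fourier inversion $\Lap\rho=R$. So $\kappa=1+\rho$ has the stated transform, and $\Lap\kappa\cdot\Lap w=s^{-2}$ gives $(\kappa*w)(t)=t$.
\end{proof}

\end{document}
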